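# The Worst-Case Mixing Time of MCMC Sampling for Bayesian Rank Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the adjacent-transposition Markov chain for the posterior distribution of Mallows' model. Hughes, Hwang and Xia (2015) proved an upper bound on its mixing time that grows as $\varphi^{-k_{max}}$ and a lower bound that grows as $\varphi^{-k_{max}/2}$, where $\varphi$ is the dispersion and $k_{max}$ is the max cut of the weighted majority graph. We show that the lower exponent is the correct one. For every profile over $m$ alternatives and every prior whose probabilities differ by a factor of at most $d_{max}$, the mixing time is
$$O\Big(m^3\,d_{max}\,\varphi^{-k_{max}/2}\,e^{8\sqrt{K\ln(K+2)}}\,\ln\tfrac{m\,d_{max}}{\epsilon}\Big),\qquad K=k_{max}\ln\varphi^{-1}.$$
A new lower bound shows that the exponents of $m$, $d_{max}$ and $\varphi^{-k_{max}}$ are simultaneously optimal.

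## 1 INTRODUCTION

Rank aggregation often treats votes as noisy observations of an unknown true ranking. A Bayesian decision maker then picks the decision with the smallest posterior expected loss. Under Mallows' model (Mallows, 1957) this is computationally hard, and Hughes, Hwang and Xia (2015) proposed to estimate the losses by sampling. Their sampler $\mathfrak M_M$ is a Metropolis chain that swaps adjacent alternatives. For $n$ votes over $m$ alternatives, their main theorem (Theorem 3) bounds its mixing time by
$$O\big(m^4d_{max}^3\,\varphi^{-k_{max}}\,(nm^3\log m\ln\varphi^{-1}+\ln\epsilon^{-1})\big).$$
They also exhibited profiles that need $\Omega(m\varphi^{-k_{max}/2}\ln\frac1{2\epsilon})$ steps. The exponential term in the upper bound is the square of the one in the lower bound, which raises a question:

*How slowly can $\mathfrak M_M$ mix, as a function of $m$, $d_{max}$ and $\varphi^{-k_{max}}$?*

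**Our contributions.** We determine all three exponents. Let $K=k_{max}\ln\varphi^{-1}$. For all $m\ge3$, $d_{max}\ge1$ and $K>0$, the largest possible relaxation time lies, up to absolute constants, between
$$m^3d_{max}\,\varphi^{-k_{max}/2}\,(K+2)^{-4}\qquad\text{and}\qquad m^3d_{max}\,\varphi^{-k_{max}/2}\,e^{8\sqrt{K\ln(K+2)}}$$
(Proposition 1 and Theorem 1). The upper bound extends to the mixing time at the cost of one logarithmic factor. Thus $\varphi^{-k_{max}}$ improves to $\varphi^{-(1/2+o(1))k_{max}}$ as $K\to\infty$, uniformly in $m$. In addition, $nm^7\log m$ improves to $m^3\log m$, and the dependence on $d_{max}$ drops from cubic to nearly linear. We assume nothing about the profile.

**Related Work and Discussions.** To our knowledge, the theorem of Hughes et al. (2015) was the best previous bound in terms of $k_{max}$. With a uniform prior, $\mathfrak M_M$ is the Metropolis form of the biased adjacent-transposition chain with pairwise probabilities $p_{ab}=1/(1+\varphi^{w_R(a,b)})$, where $w_R$ is the majority margin. Wilson (2004) showed that the unbiased chain mixes in $\Theta(m^3\log m)$ steps. Bhakta et al. (2013) showed that even acyclic biases can cause slow mixing. Gheissari, Lee and Vigoda (2025) proved $O(m^2)$ mixing when all biases follow one linear order and are bounded away from $1/2$.

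Greaves and Zhu (2026) proved Fill's conjecture, which gives relaxation time $O(m^3)$ for regular (monotone) biases. Their inequality is stated for all biases, but it becomes vacuous for large $m$ once there is a majority 3-cycle of fixed strength. Where these structural results apply, they can be much stronger than any bound in terms of $k_{max}$. They do not control the worst case, which we show is essentially attained by cyclic majorities.

Our proof builds on several known ideas. We use the flow method of Sinclair (1992), with paths that move one alternative at a time as in Hughes et al. (2015). Berger et al. (2005) bound congestion by cut weights for spin systems. Routing along a balanced, almost uniform order is an idea of Morris and Sinclair (2004), and we obtain such an order from the cycle lemma (Dvoretzky and Motzkin, 1947). The new step is to show that, up to *half* a cut, both energy and entropy along the path are controlled by a single additive set function. This replaces the usual injective encoding of paths. We also use a martingale decomposition in the spirit of Lu and Yau (1993), and an entropy argument in the spirit of Diaconis and Saloff-Coste (1996).

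## 2 PRELIMINARIES

Let $\mathcal C$ be a set of $m\ge2$ alternatives. A *ranking* is a linear order over $\mathcal C$, and $V_A$ is the restriction of a ranking $V$ to $A\subseteq\mathcal C$. For a profile $R$, the margin $w_R(a,b)$ is the number of votes with $a\succ b$ minus the number with $b\succ a$. Let
$$k_{max}=\max_{A\subseteq\mathcal C}\sum_{a\in A,\,b\notin A}|w_R(a,b)|.$$
We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$.

**Definition 1** (Posterior of Mallows' model)**.** *Given $0<\varphi<1$ and a positive prior $\Pr$, the posterior is $\pi(V)\propto\Pr(V)\prod_{V'\in R}\varphi^{\mathrm{KT}(V,V')}$, where $\mathrm{KT}$ counts the pairs that two rankings order differently. Let $d_{max}=\max_{V,W}\Pr(V)/\Pr(W)$.*

From state $V$, the chain $\mathfrak M_M$ swaps a uniformly random adjacent pair to get $W$, and accepts with probability $\frac12\min\{1,\pi(W)/\pi(V)\}$. Its transition matrix $P$ is reversible w.r.t. $\pi$ and has eigenvalues in $[0,1]$. The *mixing time* $\tau(\epsilon)$ is the first time at which the total variation distance to $\pi$ is at most $\epsilon$ from every starting state.

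An *edge* $\xi=\{V,W\}$ is a pair of rankings that differ by one adjacent swap, and $\nabla_\xi f=|f(V)-f(W)|$. The *relaxation time*, or inverse spectral gap, is
$$t_{rel}=\max_{f\text{ nonconstant}}\frac{\mathrm{Var}_\pi(f)}{\mathcal E(f)},\qquad \mathcal E(f)=\frac1{2(m-1)}\sum_\xi\min_{V\in\xi}\pi(V)\,(\nabla_\xi f)^2 .$$
It satisfies $\tau(\epsilon)\ge(t_{rel}-1)\ln\frac1{2\epsilon}$ (Levin and Peres, 2017, Theorem 12.5).

**Definition 2.** *A* pairwise energy *is a function $H(V)=\sum_{\{a,b\}}h_{ab}(V)$, where $h_{ab}$ depends only on the relative order of $a$ and $b$. Let $c_{ab}$ be the absolute difference of the two values of $h_{ab}$. For disjoint $A,B$ let $c(A,B)=\sum_{a\in A,b\in B}c_{ab}$, and let $\deg(a)=\sum_{b\ne a}c_{ab}$. The* max cut *of $H$ is $\max_Ac(A,\mathcal C\setminus A)$.*

A random bipartition separates each pair with probability $1/2$. So if the max cut is at most $K$, then
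$$\sum_{\{a,b\}}c_{ab}\le2K,\qquad\sum_a\deg(a)\le4K,\qquad\text{and the $i$-th largest degree is at most }4K/i.\tag{1}$$
An *$a$-line* consists of the $m$ rankings with a given restriction to $\mathcal C\setminus\{a\}$. It is a path on which $H$ varies by at most $\deg(a)$. An edge lies in an $a$-line for exactly two alternatives $a$.

A point $x\in[0,1]^{\mathcal C}$ with distinct coordinates defines a ranking $V(x)$, in which $a\succ b$ iff $x_a>x_b$. We regard functions of rankings as functions of $x$. The symbol $\mathbb E$ always denotes expectation for uniform $x$, so that $V(x)$ is a uniform ranking. Put
$$\|f\|_H^2=\mathbb E[f^2e^{-H}],\qquad\omega_\xi=\min_{V\in\xi}e^{-H(V)},\qquad D_H(f)=\frac1{m!}\sum_\xi\omega_\xi(\nabla_\xi f)^2.$$
Let $\Gamma(H)$ be the least number such that $\min_{z\in\mathbb R}\|f-z\|_H^2\le\Gamma(H)D_H(f)$ for all functions $f$ of rankings. It is unchanged when a constant is added to $H$.

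For Mallows' model, let $h_{ab}(V)=|w_R(a,b)|\ln\varphi^{-1}$ if $V$ orders $a,b$ against the majority, and $h_{ab}(V)=0$ otherwise. This *Mallows energy* has max cut $K=k_{max}\ln\varphi^{-1}$ and satisfies $0\le H\le2K$. We have $m!\,\pi=\psi e^{-H}$, where $\psi$ is proportional to the prior. With $\psi_0=\min\psi$,
$$\pi(f^2)\le d_{max}\psi_0\|f\|_H^2,\qquad\mathcal E(f)\ge\frac{\psi_0}{2m}D_H(f),\qquad\text{and hence}\quad t_{rel}\le2m\,d_{max}\Gamma(H).\tag{2}$$
This is the perturbation argument of Holley and Stroock (1987).

## 3 UPPER BOUND FOR MALLOWS' MODEL

**Theorem 1.** *Let $K=k_{max}\ln\varphi^{-1}$ and $\Psi=\varphi^{-k_{max}/2}\,e^{8\sqrt{K\ln(K+2)}}$. For every profile, every positive prior and every $0<\epsilon<1$, the chain $\mathfrak M_M$ satisfies*
$$t_{rel}\lesssim m^3d_{max}\Psi\qquad\text{and}\qquad\tau(\epsilon)\lesssim m^3d_{max}\Psi\,\ln\frac{m\,d_{max}}\epsilon .$$

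**Proof:** Lemma 1 obtains the exponent $1/2$ at the price of a large power of $m$. Lemma 2 removes this price by reducing to about $K^2$ alternatives. Lemma 3 lets us pass from the relaxation time to the mixing time.

### 3.1 BALANCED PATHS

**Lemma 1.** *Let $H$ be a pairwise energy on $m$ alternatives with max cut at most $K$. For every integer $j\ge0$,*
$$\Gamma(H)\le m^{j+6}\exp\Big(\frac K2+\frac{4K}{j+1}\Big).$$
*Moreover, $\Gamma(H)\le m^{m+6}e^{K/2}$.*

**Proof:** The second bound implies the first for $j\ge m$, so fix $0\le j\le m$. Let $U$ consist of $j$ alternatives of largest degree, and call the others *light*. Put $\delta=4K/(j+1)$ if $j<m$, and $\delta=0$ if $j=m$. By (1), light alternatives have degree at most $\delta$. We prove $\Gamma(H)\le m^{j+6}e^{K/2+\delta}$. We may assume that $h_{ab}$ takes the values $0$ and $c_{ab}$.

Given rankings $V,W$ and a set $A$ with complement $\bar A$, call a ranking $E$ an *$A$-splice* if

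1. $E_A=W_A$ and $E_{\bar A}=V_{\bar A}$, and
2. whenever $a\in A$, $b\in\bar A$, and $a\succ b$ in both $V$ and $W$, we also have $a\succ_Eb$.

For a function $\lambda$ on $\mathcal C$, write $\lambda(A)=\sum_{a\in A}\lambda(a)$.

**Claim 1.** *For all $V,W$ there is $\lambda:\mathcal C\to\mathbb R$ with $\lambda(\mathcal C)=H(W)-H(V)$ such that, for every $A$ and every $A$-splice $E$,*
$$H(E)\le H(V)+\lambda(A)+K/2.$$

**Proof:** Each pair with $c_{ab}>0$ assigns charges to its two members, and $\lambda(a)$ is the total charge of $a$. We check that $h_{ab}(E)-h_{ab}(V)$ is at most the charge that the pair puts on $A$, plus an allowance of $c_{ab}/2$ if $A$ separates the pair. The allowances total at most $K/2$, so summing over pairs proves the inequality.

Suppose $h_{ab}(V)=h_{ab}(W)=0$. Then both rankings order the pair in the same way, say $a\succ b$. Charge $-c_{ab}/2$ to $a$ and $c_{ab}/2$ to $b$. If $b\in A$ and $a\notin A$, charge plus allowance equals $c_{ab}$, which suffices. In all other cases charge plus allowance is $0$, and $h_{ab}(E)=0$ by the definition of a splice.

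For any other pair, charge $\frac12(h_{ab}(W)-h_{ab}(V))$ to each member. If the pair is not separated, equality holds by condition 1. If it is separated, we need $h_{ab}(E)\le\frac12(h_{ab}(V)+h_{ab}(W)+c_{ab})$, and the right side is at least $c_{ab}$.

In both cases the two charges sum to $h_{ab}(W)-h_{ab}(V)$. □

We next treat entropy in the same additive way. Let $\pi_H\propto e^{-H}$, and let $p(x)=m!\,\pi_H(V(x))$, a positive probability density on the cube. Fix an enumeration of $\mathcal C$ and write $p=\prod_ap_a$, where $p_a(x)$ is the conditional density of $x_a$ given the earlier coordinates. For disjoint $I,J\subseteq\mathcal C$ and any linear order $\sigma$ over $J$,
$$\int\mathbf 1[V(x)_J=\sigma]\prod_{a\in I}p_a(x)\,dx=\frac1{|J|!}.\tag{3}$$
To see this, integrate out the coordinates in $I$ from last to first. Each of these integrals equals $1$, and the remaining coordinates are uniform.

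Draw $x,y$ independently from $p$, and let $V=V(x)$ and $W=V(y)$. With $\lambda$ from Claim 1, define
$$L(a)=\lambda(a)+\ln p_a(y)-\ln p_a(x),\qquad q_A(x,y)=\prod_{a\in A}p_a(x)\prod_{b\notin A}p_b(y).$$
Then $L(\mathcal C)=0$, and $p(x)p(y)=p(x)\,e^{L(A)-\lambda(A)}q_A(x,y)$ for every $A$. Claim 1 therefore gives
$$p(x)p(y)\le e^{K/2}\,m!\,\pi_H(E)\,q_A(x,y)\qquad\text{if $L(A)\le0$ and $E$ is an $A$-splice.}\tag{4}$$

*The path.* Let $U^-=\{u\in U:L(u)\le0\}$ and $U^+=U\setminus U^-$. List all alternatives as follows.

- First list $U^-$, from top to bottom according to $W$.
- Then list the light alternatives. Take them in a uniformly random order, and rotate it cyclically so that every initial sum of $L$ is at most $\max\{0,L(\mathcal C\setminus U)\}$. Such a rotation exists: subtract the mean from each term, and start just after a maximal partial sum.
- Finally list $U^+$, from top to bottom according to $V$.

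Every initial segment $A$ of this list has $L(A)\le0$. This is clear in the first part. In the second part, $L(A)\le\max\{L(U^-),-L(U^+)\}\le0$. In the third part, $L(A)=-L(\bar A)$ with $\bar A\subseteq U^+$.

The path from $V$ to $W$ has one stage for each alternative $u$, in list order. Let $A$ and $B$ be the alternatives before and after $u$ in the list. Stage $(A,u)$ moves $u$ upward by adjacent swaps, from
$$[\,W_A\succ V_{B\cup\{u\}}\,]\qquad\text{to}\qquad[\,W_{A\cup\{u\}}\succ V_B\,].$$

**Claim 2.** *Every ranking $E$ visited in stage $(A,u)$ satisfies*
$$p(x)p(y)\le e^{K/2+\delta}\,m!\,\pi_H(E)\,\big(q_A(x,y)+q_{A\cup\{u\}}(x,y)\big).$$

**Proof:** Throughout the stage, deleting $u$ from $E$ leaves $[W_A\succ V_B]$.

If $u\in U^-$, then $u$ is last in $W_{A\cup\{u\}}$, so it stays below $A$. It also stays above every $b\in B$ with $u\succ_Vb$. Hence $E$ is an $(A\cup\{u\})$-splice, and (4) applies.

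If $u\in U^+$, then $u$ is first in $V_{B\cup\{u\}}$, so it stays above $B$. It also stays below every $a\in A$ with $a\succ_Wu$. Hence $E$ is an $A$-splice, and (4) applies.

If $u$ is light, apply (4) to the first ranking of the stage, which is an $A$-splice. It lies on the same $u$-line as $E$, so their energies differ by at most $\delta$. □

*The congestion.* Fix $E$, $u$ and $k=|A|$. A stage with these data that visits $E$ must have $A$ equal to the top $k$ alternatives of $E$ other than $u$. It must also have $W_A=E_A$ and $V_B=E_B$. By (3), each of $q_A$ and $q_{A\cup\{u\}}$ has integral $1/(k!\,(m-k-1)!)$ over the pairs $(x,y)$ that satisfy these two equations.

Let $i=|A\setminus U|$. The stage can occur only if $A\setminus U$ is a cyclic interval of the random order of the light alternatives. Given $x,y$, this has probability at most
$$\frac m{\binom{m-j}i}\le\frac{m^{j+1}}{\binom mk},$$
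where we used $i\le k$, $m-j-i\le m-k$ and $m!/(m-j)!\le m^j$. By Claim 2, the probability that this stage occurs and visits $E$ is at most
$$e^{K/2+\delta}\,m!\,\pi_H(E)\cdot\frac2{k!\,(m-k-1)!}\cdot\frac{m^{j+1}}{\binom mk}\le2m^{j+2}e^{K/2+\delta}\pi_H(E).$$

There are $m^2$ choices of $(k,u)$. A stage traverses an edge at most once, and it then visits both endpoints. So the expected number of traversals of $\xi$ is at most $2m^{j+4}e^{K/2+\delta}\min_{E\in\xi}\pi_H(E)$.

Finally, $\mathrm{Var}_{\pi_H}(f)$ is half the expectation of $(f(V)-f(W))^2$, and the path has at most $m^2$ edges. Cauchy–Schwarz along the path gives
$$\mathrm{Var}_{\pi_H}(f)\le m^{j+6}e^{K/2+\delta}\sum_\xi\min_{E\in\xi}\pi_H(E)\,(\nabla_\xi f)^2.$$
Multiplying by $\mathbb Ee^{-H}$ proves Lemma 1. □

### 3.2 REDUCING THE NUMBER OF ALTERNATIVES

**Lemma 2.** *Let $H$ be a pairwise energy with max cut at most $K$, and suppose $m>s:=\lceil(K+2)^2\rceil$. There is a pairwise energy $H'$ on $s$ alternatives, with max cut at most $K$, such that $\Gamma(H)\lesssim sm^2(1+\Gamma(H'))$.*

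**Proof:** Number the alternatives $1,\dots,m$ by non-increasing degree. Let $S=\{1,\dots,s\}$ and $T=\mathcal C\setminus S$. By (1),
$$\deg(i)\le1\ \text{ for } i\in T,\qquad\sum_{i\in T}\deg(i)^2\le16K^2/s\le16.\tag{5}$$
Let $\mathbb E_i$ denote conditional expectation given $x_1,\dots,x_i$, and let $\rho=V(x)_S$. For a function $f$ of rankings, put
$$H_i=\mathbb E_iH,\qquad f_i=\mathbb E_if,\qquad H'=\mathbb E[H\mid\rho],\qquad f'=\mathbb E[f\mid\rho].$$
We regard $H'$ and $f'$ as functions of rankings over $S$.

**Claim 3.** *$H'$ is a pairwise energy with max cut at most $K$. For both signs and all $i\ge s$,*
$$\mathbb E_i\,e^{\pm(H-H_i)}\lesssim1,\qquad\mathbb E[e^{\pm(H_s-H')}\mid\rho]\lesssim1,\qquad\mathbb E[e^{\pm(H-H')}\mid\rho]\lesssim1.$$

**Proof:** For $a\in S$ and $b\in T$, the conditional probability of $a\succ b$ given $x_1,\dots,x_s$ is $x_a$. Hence
$$H_s=\sum_{\{a,b\}\subseteq S}h_{ab}(\rho)+\sum_{a\in S}\theta_ax_a+\text{const},\qquad|\theta_a|\le c(\{a\},T).$$
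Since $\mathbb E[x_a\mid\rho]=(1+\#\{b\in S:a\succ_\rho b\})/(s+1)$, the function $H'$ is a pairwise energy with weights at most $c_{ab}+(|\theta_a|+|\theta_b|)/(s+1)$. Its cut across a bipartition $(A,B)$ of $S$ is at most
$$c(A,B)+\frac{|B|\,c(A,T)+|A|\,c(B,T)}{s+1}\le\max\{c(A,B\cup T),\,c(B,A\cup T)\}\le K.$$

Given $x_1,\dots,x_{i-1}$, the increment $X_i=H_i-H_{i-1}$ has mean zero and lies in an interval of length $\deg(i)$. Hoeffding's lemma gives $\mathbb E_{i-1}e^{\pm X_i}\le e^{\deg(i)^2/8}$. Together with (5), this proves the first estimate.

Given $\rho$, each $x_a$ with $a\in S$ is an order statistic of $s$ independent uniform variables. Let $Z_a=x_a-\mathbb E[x_a\mid\rho]$. By Hoeffding's inequality for the number of points below a threshold, $|Z_a|>t+1/s$ has conditional probability at most $2e^{-2st^2}$. As $K\le\sqrt s$, we get $\mathbb E[e^{K|Z_a|}\mid\rho]\lesssim1$. Now $H_s-H'=\sum_a\theta_aZ_a$ with $\sum_a|\theta_a|\le c(S,T)\le K$, so convexity gives the second estimate. The third follows from the first two. □

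We bound the three terms of $f=(f-f_s)+(f_s-f')+f'$ in turn.

**Claim 4.** $\|f-f_s\|_H^2\lesssim m^2D_H(f)$.

**Proof:** Let $g_i=f_i-f_s$ and $Y_i=f_i-f_{i-1}$. For $i>s$, we have $\mathbb E_{i-1}X_i=\mathbb E_{i-1}Y_i=0$ and $|X_i|\le\deg(i)\le1$. Therefore
$$\begin{aligned}\mathbb E_{i-1}[g_i^2e^{-X_i}]&=g_{i-1}^2\,\mathbb E_{i-1}e^{-X_i}+2g_{i-1}\,\mathbb E_{i-1}[Y_i(e^{-X_i}-1)]+\mathbb E_{i-1}[Y_i^2e^{-X_i}]\\&\le(1+3\deg(i)^2)\,g_{i-1}^2+5\,\mathbb E_{i-1}Y_i^2.\end{aligned}$$
Multiply by $e^{-H_{i-1}}$, take expectations, and iterate from $g_s=0$. By (5),
$$\|f-f_s\|_H^2\lesssim\sum_{i>s}\mathbb E[Y_i^2e^{-H_{i-1}}].$$

Let $\bar f^{(i)}(V)$ be the unweighted average of $f$ over the $i$-line through $V$. It does not depend on $x_i$, so $\mathbb E_i\bar f^{(i)}$ is a function of $x_1,\dots,x_{i-1}$. Since the conditional mean minimizes squared error,
$$\mathbb E_{i-1}Y_i^2\le\mathbb E_{i-1}\big(\mathbb E_i[f-\bar f^{(i)}]\big)^2.$$
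By Cauchy–Schwarz and Claim 3,
$$\big(\mathbb E_i[f-\bar f^{(i)}]\big)^2\lesssim e^{H_i}\,\mathbb E_i[(f-\bar f^{(i)})^2e^{-H}].$$
As $H_i\le H_{i-1}+1$, it follows that $\mathbb E[Y_i^2e^{-H_{i-1}}]\lesssim\|f-\bar f^{(i)}\|_H^2$.

On each $i$-line, $\sum_V(f(V)-\bar f^{(i)}(V))^2\le m^2\sum_\xi(\nabla_\xi f)^2$, and $H$ varies by at most $1$. Sum over the lines and over $i$. Each edge is counted at most twice, which proves the claim. □

**Claim 5.** $\|f_s-f'\|_H^2\lesssim sm^2D_H(f)$.

**Proof:** We use the weighted Payne–Weinberger inequality, with a weaker constant than in Ferone et al. (2012, Theorem 1.1). If $\Omega$ is a bounded convex domain, $\mu\ge0$ is log-concave on $\Omega$, and $g$ is Lipschitz, then
$$\min_z\int_\Omega(g-z)^2\mu\le\mathrm{diam}(\Omega)^2\int_\Omega|\nabla g|^2\mu.$$

The points of $(0,1)^S$ with a given order $\rho$ form a convex domain of diameter at most $\sqrt s$. On it, $H_s$ is affine and $f_s$ is a polynomial. So for some $z_\rho$,
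$$\mathbb E[(f_s-z_\rho)^2e^{-H_s}\mid\rho]\le s\,\mathbb E[|\nabla f_s|^2e^{-H_s}\mid\rho].$$
Cauchy–Schwarz gives $(f'-z_\rho)^2\le\mathbb E[(f_s-z_\rho)^2e^{-H_s}\mid\rho]\;\mathbb E[e^{H_s}\mid\rho]$, and Claim 3 gives $\mathbb E[e^{H_s}\mid\rho]\;\mathbb E[e^{-H_s}\mid\rho]\lesssim1$. We may therefore replace $z_\rho$ by $f'$ at the cost of a constant factor. Using also $\mathbb E_se^{-H}\lesssim e^{-H_s}$, we obtain
$$\|f_s-f'\|_H^2\lesssim s\,\mathbb E[|\nabla f_s|^2e^{-H_s}].\tag{6}$$

For $a\in S$ and $b\in T$, let $\xi(a,b)$ be the edge obtained from $V(x)$ by reinserting $b$ immediately above or immediately below $a$. A small increase of $x_a$ changes the ranking only when $x_a$ passes some $x_b$ with $b\in T$, and each $x_b$ has density $1$. Hence
$$|\partial_af_s|\le\sum_{b\in T}\mathbb E_s\nabla_{\xi(a,b)}f.$$
Both endpoints of $\xi(a,b)$ lie on the $b$-line through $V(x)$, so $\mathbb E_s[1/\omega_{\xi(a,b)}]\le\mathbb E_se^{H+1}\lesssim e^{H_s}$. By Cauchy–Schwarz,
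$$(\partial_af_s)^2e^{-H_s}\lesssim m\sum_{b\in T}\mathbb E_s\big[\omega_{\xi(a,b)}(\nabla_{\xi(a,b)}f)^2\big].$$
Unconditionally, $\xi(a,b)$ is uniform among the $(m-1)!$ edges that swap $a$ and $b$. Taking expectations and summing over $a$ gives $\mathbb E[|\nabla f_s|^2e^{-H_s}]\lesssim m^2D_H(f)$. Now apply (6). □

**Claim 6.** $D_{H'}(f')\lesssim sm^2D_H(f)$.

**Proof:** Let $\zeta=\{\rho,\rho^*\}$ be an edge between rankings over $S$ that swaps $a$ and $b$, with $a\succ_\rho b$. Each of $\rho,\rho^*$ has $N=m!/s!$ extensions to $\mathcal C$. Exchanging the positions of $a$ and $b$ is a bijection $V\mapsto V^*$ between these two sets of extensions.

Connect $V$ to $V^*$ by moving $a$ down until it has just passed $b$, and then moving $b$ up to the old position of $a$. This simple path lies in the set $\mathcal F_\zeta$ of edges that move $a$ or $b$ and whose endpoints each extend $\rho$ or $\rho^*$.

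An edge of the path belongs to its first part iff it has an endpoint extending $\rho$. In that case it determines $V$ up to the position of $a$. Otherwise it determines $V^*$ up to the position of $b$. So each edge is used by at most $m$ paths, and
$$\nabla_\zeta f'\le\frac mN\sum_{\xi\in\mathcal F_\zeta}\nabla_\xi f.$$

Let $\omega'_\zeta=\min\{e^{-H'(\rho)},e^{-H'(\rho^*)}\}$. Each ranking lies on at most four edges of $\mathcal F_\zeta$, so Claim 3 gives
$$\sum_{\xi\in\mathcal F_\zeta}\frac1{\omega_\xi}\le4N\big(\mathbb E[e^H\mid\rho]+\mathbb E[e^H\mid\rho^*]\big)\lesssim\frac N{\omega'_\zeta}.$$
By Cauchy–Schwarz, $\omega'_\zeta(\nabla_\zeta f')^2\lesssim\frac{m^2}N\sum_{\xi\in\mathcal F_\zeta}\omega_\xi(\nabla_\xi f)^2$. Each $\xi$ lies in at most $s$ of the sets $\mathcal F_\zeta$. Summing over $\zeta$ and dividing by $s!$ proves the claim. □

By Claims 3 and 6,
$$\min_z\|f'-z\|_H^2\lesssim\min_z\|f'-z\|_{H'}^2\le\Gamma(H')D_{H'}(f')\lesssim sm^2\,\Gamma(H')D_H(f).$$
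Claims 4 and 5 and the triangle inequality complete the proof of Lemma 2. □

Now let $H$ be the Mallows energy, $s=\lceil(K+2)^2\rceil$, and $j=\lfloor\sqrt{K/\ln s}\rfloor$. If $m\le s$, apply Lemma 1 to $H$. Otherwise apply Lemma 2, and then apply Lemma 1 to $H'$. In both cases
$$\Gamma(H)\lesssim m^2s^7\exp\big(K/2+5\sqrt{K\ln s}\big).$$
Since $s\le\frac54(K+2)^2$, we have $5\sqrt{\ln s}\le7.7\sqrt{\ln(K+2)}$. Also $(1+K)s^7\lesssim e^{0.3\sqrt{K\ln(K+2)}}$. So (2) yields
$$(1+K)\,t_{rel}\lesssim m^3d_{max}\Psi,\tag{7}$$
which proves the first part of the theorem.

### 3.3 FROM RELAXATION TIME TO MIXING TIME

The standard conversion would multiply $t_{rel}$ by $\ln(1/\min\pi)\ge\ln m!$. The next lemma avoids this loss.

**Lemma 3.** *If $f\ge0$ is not identically zero and $F=f^2e^{-H}$, then*
$$\ln\frac{\mathbb EF}{(\mathbb E\sqrt F)^2}\lesssim\frac{m^2D_H(f)}{\mathbb EF}+K\ln m.$$

**Proof:** Let $\mathrm{Ent}(F)=\mathbb E[F\ln F]-\mathbb EF\ln\mathbb EF$. By Jensen's inequality, the left side is at most $\mathrm{Ent}(F)/\mathbb EF$.

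For independent coordinates, entropy is subadditive (Boucheron et al., 2013, Chapter 4):
$$\mathrm{Ent}(F)\le\sum_a\mathbb E\,\mathrm{Ent}\big(F\mid(x_b)_{b\ne a}\big).$$
By Jensen's inequality again, each term can only increase if we condition on $V(x)_{\mathcal C\setminus\{a\}}$ instead. It then becomes the average, over the $(m-1)!$ $a$-lines $\ell$, of the entropy $\mathrm{Ent}_\ell(F)$ under the uniform distribution on $\ell$.

Let $F_-$, $\bar F$ and $F_+$ be the minimum, mean and maximum of $F$ on $\ell$. We may assume $\bar F>0$. If $\deg(a)>1$, use $\mathrm{Ent}_\ell(F)\le\bar F\ln m$. By (1), there are at most $4K$ such alternatives.

If $\deg(a)\le1$, use
$$\mathrm{Ent}_\ell(F)\le\frac{\mathrm{Var}_\ell(F)}{\bar F}\le\frac{(F_+-\bar F)(\bar F-F_-)}{\bar F}\le\big(\sqrt{F_+}-\sqrt{F_-}\big)^2.$$
Here
$$\sqrt{F_+}-\sqrt{F_-}\le e^{-\frac12\min_\ell H}\big(\max\nolimits_\ell f-\min\nolimits_\ell f+\tfrac12\deg(a)\min\nolimits_\ell f\big).$$
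Thus $\mathrm{Ent}_\ell(F)\lesssim m\sum_{\xi\subseteq\ell}\omega_\xi(\nabla_\xi f)^2+\deg(a)\bar F$. Averaging over lines and summing over $a$ gives $\mathrm{Ent}(F)\lesssim m^2D_H(f)+K\ln m\cdot\mathbb EF$. □

Let $f\ge0$ with $\pi(f)=1$, and put $\nu=\pi(f^2)$. The density $m!\,\pi$ lies in $[1/G,G]$, where $G=d_{max}e^{2K}$. Hence $\mathbb EF\ge e^{-2K}\nu/G$ and $\mathbb E\sqrt F\le G$. By (2), $D_H(f)/\mathbb EF\le2m\,d_{max}\mathcal E(f)/\nu$. Lemma 3 now gives
$$\ln\nu\le\alpha\,\frac{\mathcal E(f)}\nu+\beta,\qquad\alpha=Cm^3d_{max},\quad\beta=CK\ln m+3\ln d_{max}.\tag{8}$$
We take the absolute constant $C$ large enough that $\alpha\ge1$ and $\beta\ge\ln G$.

Fix a starting state $V$. Let $\phi_t=P^t(V,\cdot)/\pi$ and $\nu_t=\pi(\phi_t^2)$. By reversibility $\phi_{t+1}=P\phi_t$. Since the eigenvalues of $P$ lie in $[0,1]$, we have $\nu_{t+1}\le\nu_t-\mathcal E(\phi_t)$. Together with (8), this gives
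$$\ln\nu_{t+1}-\beta\le(1-1/\alpha)(\ln\nu_t-\beta).$$
Initially $\ln\nu_0-\beta\le\ln m!\le m^2$. So $\nu_{t_0}\le e^{\beta+1}$ at time $t_0=\lceil2\alpha\ln m\rceil$. After $t$ further steps, the total variation distance is at most
$$\|\phi_{t_0+t}-1\|_{L^2(\pi)}\le e^{(\beta+1)/2}\,e^{-t/t_{rel}}.$$
Hence $\tau(\epsilon)\le t_0+\lceil t_{rel}(\frac{\beta+1}2+\ln\epsilon^{-1})\rceil$, and (7) completes the proof of Theorem 1. □

**Remarks:** For $\epsilon\le1/2$, the bound in Theorem 1 never exceeds that of Hughes et al. (2015) by more than an absolute constant factor. We have not optimized the constants, and they are large. When $K$ and $d_{max}$ are bounded, we get $O(m^3\log m)$ mixing, which is the true order for the unbiased chain (Wilson, 2004). When $m$ is fixed, the second part of Lemma 1 and (2) give $t_{rel}=O(d_{max}\varphi^{-k_{max}/2})$ with no subexponential factor.

## 4 LOWER BOUND FOR MALLOWS' MODEL

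The slow example of Hughes et al. (2015) is a majority cycle on three alternatives. We replace one vertex of that cycle by $m-2$ alternatives, and use the prior to deepen the bottleneck.

**Proposition 1.** *For all $m\ge3$, $0<\varphi<1$, $d\ge1$ and even $l>0$, there are a profile with $k_{max}=2(m-2)l$ and a prior with $d_{max}=d$ such that*
$$t_{rel}\gtrsim\frac{m^3d_{max}\,\varphi^{-k_{max}/2}}{(K+2)^4}.$$
*Every value of $K>0$ is obtained by a suitable choice of $\varphi$.*

**Proof:** Fix alternatives $u,v$ and let $M=m-2$. Any antisymmetric array of even margins is realized by some profile (McGarvey, 1953). Take $w_R(v,u)=Ml$, take $w_R(u,a)=w_R(a,v)=l$ for all $a\ne u,v$, and let all other margins be zero. A cut that separates $u$ from $v$ has weight $2Ml$, and no cut is heavier. So $k_{max}=2Ml$.

Let $g(V)$ be the number of alternatives between $u$ and $v$ in $V$. Counting the pairs ordered against the majority shows that the likelihood is proportional to
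$$e^{-\frac K2(1-g/M)}\ \text{ if }u\succ v,\qquad e^{-\frac K2\,g/M}\ \text{ if }v\succ u.$$
Let $r=\lceil M/(K+2)\rceil$. Then $\frac K2\cdot\frac{r-1}M\le\frac12$ and $2r\le M+1$. Take the prior proportional to $1/d$ on $\{u\succ v,\ g<r\}$ and to $1$ elsewhere. Let $\mu$ be the product of this unnormalized prior and the displayed likelihood, so that $\pi\propto\mu$.

Define $f=\min\{1,g/r\}$ if $u\succ v$, and $f=0$ otherwise. Every edge on which $f$ changes has its lower value at a ranking in $\{u\succ v,\ g<r\}$. Such a ranking has $\mu\le e^{1/2-K/2}/d$, and at most two swaps increase $g$. Therefore
$$\frac1{m!}\sum_\xi\min_{V\in\xi}\mu(V)\,(\nabla_\xi f)^2\lesssim\frac{e^{-K/2}}{d\,r^2}.$$

On the other hand, $f=0$ on $\{v\succ u,\ g<r\}$ and $f=1$ on $\{u\succ v,\ g>M-r\}$. On both sets $\mu\ge e^{-1/2}$. Under the uniform distribution, a given orientation and a given value of $g$ have probability $(m-1-g)/(m(m-1))$, so each set has probability at least $r^2/(2m^2)$. Hence $\min_z\mathbb E[(f-z)^2\mu]\gtrsim r^2/m^2$.

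The normalization of $\mu$ cancels in the ratio, and we get
$$t_{rel}\ge\frac{\mathrm{Var}_\pi(f)}{\mathcal E(f)}\gtrsim m\cdot\frac{r^2}{m^2}\cdot d\,r^2e^{K/2}.$$
The proposition follows because $r\ge m/(3(K+2))$. □

## 5 SUMMARY AND FUTURE WORK

The worst-case relaxation time of $\mathfrak M_M$ is $m^3d_{max}\varphi^{-k_{max}/2}$, up to a factor that depends only on $K$ and is subexponential in $K$. We do not know whether the factor $e^{O(\sqrt{K\ln K})}$ can be replaced by a polynomial in $K$. In our proof it arises because light alternatives pass through rankings that are not splices. It would also be interesting to find a single bound that contains both Theorem 1 and the polynomial bounds known for monotone biases.

## References

N. Berger, C. Kenyon, E. Mossel, and Y. Peres. Glauber dynamics on trees and hyperbolic graphs. *Probability Theory and Related Fields*, 131, 2005.

P. Bhakta, S. Miracle, D. Randall, and A. P. Streib. Mixing times of Markov chains for self-organizing lists and biased permutations. In *Proc. SODA*, 2013.

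S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

P. Diaconis and L. Saloff-Coste. Logarithmic Sobolev inequalities for finite Markov chains. *Annals of Applied Probability*, 6, 1996.

A. Dvoretzky and T. Motzkin. A problem of arrangements. *Duke Mathematical Journal*, 14, 1947.

V. Ferone, C. Nitsch, and C. Trombetti. A remark on optimal weighted Poincaré inequalities for convex domains. *Rendiconti Lincei, Matematica e Applicazioni*, 23, 2012. arXiv:1207.0680.

R. Gheissari, H. Lee, and E. Vigoda. Mixing of general biased adjacent transposition chains. arXiv:2511.02725, 2025.

G. Greaves and H. Zhu. Spectral gap of biased adjacent-transposition chains. arXiv:2603.26303, 2026.

R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *Journal of Statistical Physics*, 46, 1987.

D. Hughes, K. Hwang, and L. Xia. Computing optimal Bayesian decisions for rank aggregation via MCMC sampling. In *Proc. UAI*, 2015.

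D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. American Mathematical Society, 2017.

S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Communications in Mathematical Physics*, 156, 1993.

C. L. Mallows. Non-null ranking models. I. *Biometrika*, 44, 1957.

D. C. McGarvey. A theorem on the construction of voting paradoxes. *Econometrica*, 21, 1953.

B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM Journal on Computing*, 34, 2004.

A. Sinclair. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combinatorics, Probability and Computing*, 1, 1992.

D. B. Wilson. Mixing times of lozenge tiling and card shuffling Markov chains. *Annals of Applied Probability*, 14, 2004.
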